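# How much evidence does the maximum spacing contain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Chan (2026) test goodness of fit sequentially by betting on whether each observation splits the largest gap in the sample. Their log e-process grows like a multiple of $(\log n)^2$, and the multiple vanishes as the density approaches the uniform one. We determine the fastest growth available to any e-process that sees only the successive maximum spacings. For every positive, continuous, nonuniform density, it is almost surely
$$\tfrac12(\log n)^2\log\log n .$$
The optimal rate is therefore of larger order, and its leading constant does not depend on the alternative. We also find the exact second-order term and construct one explicit e-process that attains both terms for all these densities. The gain is unavailable to supermartingales in the data filtration: among those computed from the maximum spacings, the Hao–Chan process is first-order optimal. As a consequence, we obtain the optimal asymptotics of the log rejection time.

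## 1 Introduction

### 1.1 Background

Spacings are a classical source of goodness-of-fit tests (Pyke, 1965). Strong laws for the maximum spacing were established by Slud (1978), Devroye (1981) and Deheuvels (1984). Fixed-sample efficiencies of spacing tests were studied by Jammalamadaka and Wells (1988) and Zhou and Jammalamadaka (1989). The times at which the maximum spacing decreases were examined by Deheuvels (1982). Penrose (2026) treats nonuniform samples in any dimension and shows that about $\frac12(\log n)^2$ such records occur by time $n$.

Hao and Chan (2026) turned these records into an anytime-valid test. They proved that their Bernoulli bets asymptotically match the best Bernoulli bets on the same events, and noted that this does not imply optimality among all e-processes. Tests that use the whole sample, including their spacing-set tests, can attain linear log growth. We ask a different question: how much evidence is carried by the sequence of maximum spacings itself? To our knowledge, the likelihood ratio of this sequence has not been studied.

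Our construction draws on familiar ideas: betting in a reduced filtration (Vovk, 2021; Choe and Ramdas, 2026) and betting in blocks (see, e.g., Ram and Ramdas, 2026). Separations between e-processes and supermartingales are known for composite nulls (Ramdas et al., 2022). Here the null is simple, and the separation comes from restricting what the test observes.

### 1.2 Setup for tests based on the maximum spacing

After transformation by the null distribution function, the observations $U_1,U_2,\ldots$ are i.i.d. on $[0,1]$ with density $p$ and distribution function $F$. Their law is $\mathrm P$ in general and $\mathrm P_0$ under the null $p\equiv1$. We write $F(J)$ for the mass of a set $J$.

The *gaps* at time $t$ are the components of $(0,1)\setminus\{U_1,\ldots,U_t\}$. Let $D_t$ be the length of the longest one, and put
$$I_t=\mathbb 1(D_t<D_{t-1}),\qquad N_n=\sum_{t\le n}I_t,\qquad s(x)=\tfrac12(\log x)^2 .$$
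Let $T_0=0$, and let $T_1<T_2<\cdots$ be the *record times*, at which $I_t=1$. The *record gap* $J_k$ is the longest gap during $[T_{k-1},T_k)$, and its length is $\ell_k$. It is split by $U_{T_k}$.

Let $\mathcal F_n=\sigma(U_1,\ldots,U_n)$ and $\mathcal G_n=\sigma(D_1,\ldots,D_n)$. A *path e-process* is a nonnegative $(\mathcal G_n)$-adapted process whose null expectation is at most one at every $(\mathcal G_n)$-stopping time. Two examples are the likelihood ratio $R_n=d\mathrm P|_{\mathcal G_n}/d\mathrm P_0|_{\mathcal G_n}$ and the Hao–Chan process
$$\Lambda_n^{\rm HC}=\prod_{t=2}^n\left(\frac{\log t/t}{D_{t-1}}\right)^{I_t}\left(\frac{1-\log t/t}{1-D_{t-1}}\right)^{1-I_t}.$$

**Condition 1.** The density $p$ is continuous and positive on $[0,1]$, and $p\not\equiv1$. We write $a=\min p\in(0,1)$ and $c=1/a$.

The contributions are the following.

- We construct an explicit path e-process that bets on the sizes of the decreases of $D_t$ as well as their times. It is valid at every random time.
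- Under Condition 1, we find the optimal growth of path e-processes to second order and prove that this process attains it.
- We show that no path-based supermartingale in the data filtration improves on the rate of $\Lambda^{\rm HC}$.

Section 2 gives the construction and Section 3 the optimality results. Proofs are in Appendices A and B, and Appendix C discusses limitations.

## 2 Methodology: betting on the whole path

### 2.1 Fundamental principle

This subsection is motivation only.

Under Condition 1, $D_t$ is close to $c\log t/t$. When the longest gap is split, the runner-up is almost as long, so $D_t$ falls by a fraction of order $1/\log t$.

Under the null, a gap of length $c\log t/t$ occurs with probability about $t^{1-c}$. Supplying a new one for each record is expensive. The cheapest imitation of the observed path keeps a single long gap, and has every observation that enters it land close to one of its ends. This costs a factor of order $1/\log t$ per record, whatever the value of $c>1$. With $\frac12(\log n)^2$ records, the total log cost is $\frac12(\log n)^2\log\log n$.

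A direct bet on small decreases would be invalid, because the null sample might contain several long gaps. We therefore bound the null probability of a whole block of the path, allowing for the unseen gaps.

### 2.2 The e-process

**Rounding.** Cut $(0,1]$ at the points $\exp(-i^{1/3})$, $i\ge0$, and let $(\ell^-,\ell^+]$ be the bin containing $\ell$. Its width $\eta(\ell)$ is nondecreasing in $\ell$, and $\eta(\ell)\sim\ell/(3\log^2\ell)$ as $\ell\to0$. Put
$$z_k=s(\ell_k^+)-s(\ell_{k-1}^+),\qquad h_k=s(\ell_k^-)-s(\ell_k^+),\qquad x_k=s(\ell_k^+)-s(T_k).$$

**Forecast.** Fix an integer $r\ge2$. Define densities on $[0,\infty)$ by $f_k(z)=e^{-z}$ for $k\le r$, and for $k>r$ by
$$f_k(z)=\Big(1-\frac1r\Big)\widehat B_k\,e^{z-\widehat B_k(e^z-1)}+\frac{e^{-z}}r,\qquad \widehat B_k=\frac{r}{\sum_{i=1}^re^{x_{k-i}-x_{k-1}}}.$$
Set
$$q_t=1-\frac{\log t}t\quad\text{if }I_t=0,\qquad q_t=\frac{\log t}{t}\int_{z_k}^{z_k+h_k}f_k(z)\,dz\quad\text{if }t=T_{k-1}.$$
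Given the past, $q_t$ is a probability mass function for $(I_t,D_t^+)$.

**Blocks.** Let $u_j=\lceil\exp(j^{3/5})\rceil$. In the $j$th block $(u,v]=(u_j,u_{j+1}]$, let $t_1<\cdots<t_K$ be the record times. Write
$$d=D_u^+,\qquad b=D_v^-,\qquad g=2b-d,\qquad \eta=\eta(D_u),\qquad H=20j^2,$$
and define
$$\overline P_j=H\big[2\eta\{1+2(d-b)(v-u)\}\big]^Ke^{-g(v-u-2K)}\prod_{i=1}^K\Big\{1+\frac{Hd}{\eta}\,2^ie^{-g(t_i-u-2K)}\Big\}.\tag{1}$$
Call the rounded path $(I_t,D_t^+)_{u<t\le v}$ *eligible* if $g>0$ and $b\ge\log u/u$.

**Lemma 1.** *Suppose that fewer than $H$ gaps at time $u$ are longer than $\log u/u$. Then, given $\mathcal F_u$, each eligible rounded path has null probability at most its value of $\overline P_j$.*

Finally, define
$$\xi_j^{(r)}=\frac12+\frac12\min\Big\{e^j,\frac{\prod_{u<t\le v}q_t}{\overline P_j}\Big\}\mathbb 1(\text{eligible}),\qquad 
\Lambda_n^{\rm path}=\sum_{j:\,u_{j+1}\le n}\ \sum_{r=2}^j\frac{\prod_{i\le j}\xi_i^{(r)}}{2j(j+1)r(r-1)} .$$

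**Proposition 1.** *The process $\Lambda^{\rm path}$ is $(\mathcal G_n)$-adapted and satisfies $\mathrm E_0\sup_n\Lambda_n^{\rm path}\le1$.*

In particular, it remains an e-process when the stopping rule looks at all the data.

## 3 Optimality

### 3.1 The optimal growth rate

Let $\gamma$ be Euler's constant, and put
$$\kappa=(c-1-\log c)-\gamma-\log2-\tfrac12 .$$

**Theorem 1 (Optimal growth).** *Under Condition 1, the following hold $\mathrm P$-almost surely.*

1. *Every path e-process $\Lambda$, even one chosen with knowledge of $p$, satisfies*
$$\log\Lambda_n\le N_n\{\log\log n+\kappa+o(1)\}.\tag{2}$$
2. *Equality holds in (2) for $\Lambda^{\rm path}$ and for $R$. In particular,*
$$\log\Lambda^{\rm path}_n\sim\log R_n\sim\tfrac12(\log n)^2\log\log n .$$
3. *If $p$ is Hölder continuous, $N_n$ may be replaced by $\frac12(\log n)^2$ in parts 1 and 2.*

Each term has an interpretation. The record times contribute $c-1-\log c$ per record, which is the Hao–Chan rate. Trimming a single gap costs the null $\log\log n-\frac12-\log 2$ per record on average. The constant $\gamma$ is the conditional entropy of a rescaled decrease under the alternative.

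### 3.2 Supermartingales cannot attain it

**Theorem 2.** *Assume Condition 1. Let $M\ge0$ be $(\mathcal G_n)$-adapted and a $\mathrm P_0$-supermartingale with respect to $(\mathcal F_n)$. Then, $\mathrm P$-almost surely,*
$$\limsup_{n\to\infty}\frac{\log M_n}{s(n)}\le c-1-\log c=\lim_{n\to\infty}\frac{\log\Lambda_n^{\rm HC}}{s(n)} .$$

The limit on the right is the rate found by Hao and Chan (2026). The inequality extends their optimality result from Bernoulli bets to all one-step bets computed from the path. Such a bet must be valid for every value of the unseen second-longest gap. The blockwise construction instead pays for the unseen gaps once per block.

### 3.3 Rejection times

**Corollary 1.** *Assume Condition 1, and let $L=\log(1/\alpha)\to\infty$. The first time $\tau_\alpha$ at which $\Lambda^{\rm path}$ reaches $1/\alpha$ satisfies*
$$\log\tau_\alpha\sim2\sqrt{L/\log L}\qquad\mathrm P\text{-almost surely}.$$
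*Conversely, let $\sigma_\alpha$ be $(\mathcal G_n)$-stopping times with $\mathrm P_0(\sigma_\alpha<\infty)\le\alpha$. Then, for every $\varepsilon\in(0,1)$,*
$$\mathrm P\big\{\log\sigma_\alpha\le2(1-\varepsilon)\sqrt{L/\log L}\big\}\to0 .$$

For comparison, the log rejection time of $\Lambda^{\rm HC}$ is asymptotic to $\sqrt{2L/(c-1-\log c)}$.

## Appendix A. Proofs of main results

### A.1 Preliminaries and outline

Condition 1 is assumed except in the proofs of Proposition 1 and Lemmas 1 and 6. Constants $C$ may change from line to line. Write $\pi_t=\mathrm P(I_t=1\mid\mathcal F_{t-1})$ and $F_\ell(x)=F(x+\ell)-F(x)$. The function
$$\mu(t,\ell)=at\int_0^{1-\ell}e^{-tF_\ell(x)}\,dx$$
approximates the expected number of gaps longer than $\ell$ at time $t$. For $k\ge3$, set
$$A_k=\mu(T_{k-1},\ell_k),\quad B_k=\mu(T_{k-1},\ell_{k-1}),\quad Y_k=A_k-B_k>0,\quad W_k=s(T_k)-s(T_{k-1}).$$
Undefined initial terms are omitted from sums.

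**Lemma 2 (Regularity).** *Almost surely, $\pi_t\sim\log t/t$. There is a deterministic sequence $\varepsilon_t\downarrow0$ such that, almost surely, the following hold for all large $m$.*

- (R1) *For $t\ge m$, $|atD_t/\log t-1|\le\varepsilon_t$ and $|N_t/s(t)-1|\le\varepsilon_t$.*
- (R2) *For $k>j>N_m$, $k-j\le\frac65\{s(T_k)-s(T_j)\}+8\log j$.*
- (R3) $\sum_{k>N_m}k^{-9/8}B_{k+1}^{-1/2}\le1$.
- (R4) *For $k>N_m$, the observation that creates $J_k$ is not an endpoint of any $J_j$ with $j<k$.*

Let $\Omega_m$ be the event that (R1)–(R4) hold. Fix a large $m$ and put $k_0=N_m+1$. We describe the path $(T_k,\ell_k)_{k\le N}$ by
$$\omega=(D_1,\ldots,D_m),\qquad\mathbf T=(T_{k_0},\ldots,T_N),\qquad\boldsymbol\ell=(\ell_{k_0+1},\ldots,\ell_N).$$
It is *regular* if it satisfies (R1)–(R3) restricted to $t<T_N$ and $k\le N$. For fixed $m$, asymptotic estimates are uniform over regular paths. By (R1),
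$$\log T_k\sim\sqrt{2k},\qquad T_k\sim T_{k-1},\qquad\ell_k\sim c\log T_k/T_k,$$
and hence
$$\sum_{k\le N}\log\log T_k=\tfrac N2\{\log(2N)-1\}+o(N).\tag{3}$$

The next two lemmas are inequalities between measures on regular paths, as $N\to\infty$.

**Lemma 3 (Alternative likelihood).** *There is a finite measure $\rho_m$ such that, for each $\delta\in(0,1/2)$,*
$$\mathrm P(\Omega_m;d\omega,\mathbf T,d\boldsymbol\ell)\le\exp\Big\{-N-(1-\delta)\sum_{\delta N<k\le N}Y_k+o(N)\Big\}\rho_m(d\omega)\prod_{k=k_0+1}^NaA_k\log T_k\,d\ell_k .$$

**Lemma 4 (Null likelihood).** *Fix $\theta\in(0,1-a)$ and let $w_m=\lceil3m/(\theta\log m)\rceil$. If $m$ is large, then on regular paths with $T_{k_0}>m+w_m$,*
$$\mathrm P_0(d\omega,\mathbf T,d\boldsymbol\ell)\ge2^Ne^{-cN+o(N)}\,\mathrm P_0(d\omega)\,d\boldsymbol\ell .$$

**Lemma 5 (Averages).** *Let $\bar f_k$ be the mean of $f_k$ over $[z_k,z_k+h_k]$. Almost surely,*
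$$\frac1N\sum_{k\le N}Y_k\to1,\qquad\limsup_N\frac1N\sum_{k\le N}\log A_k\le1-\gamma,\qquad\liminf_{r\to\infty}\liminf_N\frac1N\sum_{k\le N}\log\bar f_k\ge-\gamma .$$

The upper bound in Theorem 1 comes from comparing Lemmas 3 and 4. The lower bound comes from evaluating (1) along a typical path.

### A.2 Proof of Proposition 1

Under $\mathrm P_0$, any $H$ specified spacings at time $u$ all exceed $x$ with probability $(1-Hx)_+^u$. Thus the hypothesis of Lemma 1 fails with probability at most
$$\binom{u+1}{H}u^{-H}\le\frac{2^H}{H!}\le e^{-20j^2}.$$
When it holds, summing over rounded paths gives $\mathrm E_0(\xi_j^{(r)}\mid\mathcal F_u)\le1$. Since $\prod_{i\le j}\xi_i^{(r)}\le e^{j^2}$, induction yields
$$\mathrm E_0\prod_{i\le j}\xi_i^{(r)}\le1+\sum_{i\le j}e^{-19i^2}\le2 .$$
The weights in $\Lambda^{\rm path}$ sum to at most $1/2$, and the process is nondecreasing. ∎

### A.3 Proof of Theorem 1

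Put $\Psi(N)=N\{\frac12\log(2N)+\kappa\}$. By (R1), the right side of (2) is $\Psi(N_n)+o(N_n)$.

**Step 1: the upper bound.** Given $\mathcal F_m$, the probability of no record in $(m,m+w_m]$ is $(1-\pi_{m+1})^{w_m}\to e^{-3/\theta}$. By the conditional Borel–Cantelli lemma along powers of two, this happens for infinitely many $m$. It therefore suffices to fix a large $m$ and work on $\Omega_m\cap\{T_{k_0}>m+w_m\}$.

Let $\varphi$ be the density of the absolutely continuous part of $\rho_m$ with respect to $\mathrm P_0(d\omega)$. The singular part can be ignored, since $\mathrm P\ll\mathrm P_0$ on $\mathcal F_m$. Let $\mathcal T_N$ consist of the regular paths with $T_{k_0}>m+w_m$ and
$$\varphi(\omega)\le N,\qquad\sum_{k_0<k\le N}\log A_k\le(1-\gamma+\delta)N,\qquad\sum_{\delta N<k\le N}Y_k\ge(1-2\delta)N.$$
By Lemma 5, the path eventually lies in $\mathcal T_N$. Lemmas 3 and 4 and (3) give, for large $N$ and every event $\mathcal C$ determined by $(T_k,\ell_k)_{k\le N}$,
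$$\mathrm P(\mathcal C\cap\mathcal T_N\cap\Omega_m)\le e^{\Psi(N)+5\delta N}\,\mathrm P_0(\mathcal C).$$
Take $\mathcal C=\{\max_{n<T_N}\Lambda_n>e^{\Psi(N)+6\delta N}\}$. By Ville's inequality the right side is at most $e^{-\delta N}$. Apply Borel–Cantelli, set $N=N_n+1$, and let $\delta\downarrow0$. This proves (2).

**Step 2: the cost of the block bound.** For the $j$th block, almost surely as $j\to\infty$,
$$v\sim u,\qquad s(v)-s(u)\sim\tfrac35j^{1/5},\qquad d\sim b\sim g\sim c\log u/u .$$
The block is therefore eventually eligible, and $g(v-u)\sim c\{s(v)-s(u)\}$. By (R2), $K=O(j^{1/5})$. The bounds $\prod q_t\le(\log u/u)^K$ and $\overline P_j\ge(2\eta)^Ke^{-g(v-u)}$ show that the ratio in $\xi_j^{(r)}$ is at most $\exp\{O(j^{1/5}\log j)\}$. So the cap $e^j$ is eventually inactive.

Next,
$$K\log\{1+2(d-b)(v-u)\}\le Cj^{2/5}\log(d/b).$$
Over the first $j$ blocks, the terms $\log(d/b)$ telescope up to summable rounding errors, and their sum is $O(j^{3/5})$. These factors thus contribute $O(j)$ in total.

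For the last product in (1), (R2) gives
$$g(t_i-u)\ge s(t_i)-s(t_1)\ge\tfrac56i-C\log j .$$
Also $\frac56-\log2>\frac18$, $Hd/\eta\le j^C$ and $gK\to0$. Hence the logarithm of that product is at most $\sum_i\log(1+j^Ce^{-i/8})=O(\log^2j)$.

With $N=N_v\sim j^{6/5}/2$, we have $j\log^2j=o(N)$. Omitting finitely many initial blocks, we conclude that
$$\sum_{i\le j}\log\overline P_i=\sum_{k\le N+1}\log\{2\eta(\ell_k)\}-cN+o(N).$$

**Step 3: the lower bound.** By definition of $q_t$, and again omitting initial terms,
$$\sum_{t\le v}\log q_t=\sum_{k\le N+1}\log\Big(\frac{\log T_{k-1}}{T_{k-1}}h_k\bar f_k\Big)-N+o(N).$$
Moreover $h_k/\eta(\ell_k)\sim\log(1/\ell_k)/\ell_k\sim aT_{k-1}$. Together with Step 2 and (3), this gives, for each fixed $r$,
$$\sum_{i\le j}\log\xi_i^{(r)}\ge\Psi(N)+\sum_{k\le N+1}(\log\bar f_k+\gamma)+o(N).$$
The mixture weight costs $O(\log j)$. An unfinished block contains only $O(j^{1/5})$ records, which changes $\Psi$ by $o(N)$. Lemma 5 with $r\to\infty$ proves equality in (2) for $\Lambda^{\rm path}$.

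Since $\mathrm E(\Lambda_n^{\rm path}/R_n)\le1$, Borel–Cantelli gives $R_n\ge\Lambda_n^{\rm path}/n^2$ eventually. So equality also holds for $R$.

**Step 4: Hölder densities.** Suppose $p$ has Hölder exponent $\beta$. Then $p\le a+1/\log t$ on an interval of length at least $C^{-1}(\log t)^{-1/\beta}$. Divide it into intervals of length $c(\log t-C_1\log\log t)/t$, where $C_1=4+1/\beta$. Each is empty at time $t$ with probability at least $C^{-1}(\log t)^{C_1}/t$. By Lemma 6 below, all are hit with probability at most $e^{-(\log t)^2}$ for large $t$.

Thus $\pi_{t+1}\ge aD_t\ge(\log t-C_1\log\log t)/t$ eventually. Also, $\pi_{t+1}$ is at most the maximum spacing of the uniform sample $F(U_1),\ldots,F(U_t)$. By fact (b) in Section B.1, $t\pi_t=\log t+O(\log\log t)$. Fact (c) then gives $N_n=s(n)+o\{(\log n)^{3/2}\}$, which proves part 3. ∎

### A.4 Proof of Theorem 2

Let $\zeta_t=p(U_t)$ if $I_t=1$, and $\zeta_t=(1-\pi_t)/(1-D_{t-1})$ otherwise. Given $\mathcal F_{t-1}$, the variable $M_t$ is a function of $U_t$ that is constant outside the longest gap. Hence
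$$\mathrm E(M_t/\zeta_t\mid\mathcal F_{t-1})=\mathrm E_0(M_t\mid\mathcal F_{t-1})\le M_{t-1}.$$
So $M_n/\prod_{t\le n}\zeta_t$ is a nonnegative $\mathrm P$-supermartingale, and is almost surely bounded.

By Lemma 2, $F(J_k)/\ell_k\to a$. Uniform continuity then gives $p(U_{T_k})\to a$. Therefore
$$\sum_{t\le n}\log\zeta_t=N_n\log a+(c-1)s(n)+o\{s(n)\}.$$
The same expansion holds for $\log\Lambda_n^{\rm HC}$ by (R1). ∎

### A.5 Proof of Corollary 1

The first claim follows by inverting Theorem 1(2). For the second, let $n=\lfloor\exp\{2(1-\varepsilon)\sqrt{L/\log L}\}\rfloor$. Then $\log R_n\sim(1-\varepsilon)^2L$ almost surely, so
$$\mathrm P(\sigma_\alpha\le n)\le\mathrm P\{\log R_n>(1-\varepsilon)L\}+\alpha^{\varepsilon}\to0.\qquad∎$$

## Appendix B. Proofs of auxiliary results

### B.1 Review of technical results needed

We use the following known facts.

- **(a)** For a positive continuous density on $[0,1]$, almost surely $D_t\sim\log t/(t\min p)$ and $N_t\sim s(t)$ (Penrose, 2026, Lemma 4.5 and Theorem 2.2).
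- **(b)** For a uniform sample, almost surely $tD_t=\log t+O(\log\log t)$ (Slud, 1978; Devroye, 1981).
- **(c)** Let $X_t$ be martingale differences and let $b_t\uparrow\infty$. Then $\sum_{t\le n}X_t=o(b_n)$ almost surely on the event $\sum_t b_t^{-2}\mathrm E(X_t^2\mid\text{past})<\infty$ (Hall and Heyde, 1980, Theorem 2.18).

The next lemma is a standard form of negative dependence (compare Joag-Dev and Proschan, 1983).

**Lemma 6.** *Consider finitely many independent labelled points and disjoint cells $S_i$. Suppose that $V_i$ depends only on the points in $S_i$, and is preserved when another point is moved into $S_i$. Then $\mathrm P(\bigcap_i V_i)\le\prod_i\mathrm P(V_i)$.*

*Proof.* Replace the points, one at a time, by independent copies, one for each event. Given all other variables, each $V_i$ either holds regardless of the current point or requires it to lie in a subset of $S_i$. If at most one event is of the second kind, the replacement leaves the conditional probability unchanged. Otherwise that probability was zero. ∎

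Let $\mathcal S=\{(t,\ell):\log t\le t\ell\le2c\log t\}$. Let $G_{t,\ell}$ be the probability measure on $[0,1-\ell]$ with density proportional to $e^{-tF_\ell(x)}$.

**Lemma 7.** *Uniformly on $\mathcal S$ as $t\to\infty$, the density of $G_{t,\ell}$ is at most $t^{o(1)}$. The functions $p(x)$, $p(x+\ell)$ and $F_\ell(x)/\ell$ tend to $a$ in $G_{t,\ell}$-probability. Moreover,*
$$-\partial_t\log\mu\sim a\ell,\qquad-\partial_\ell\mu\sim at\mu\sim t^2\int p(x)p(x+\ell)e^{-tF_\ell(x)}dx.\tag{4}$$

*Proof.* Fix $\varepsilon>0$. Since $p\le a+\varepsilon$ on some interval, the normalizing integral is at least $C_\varepsilon^{-1}e^{-(a+\varepsilon)t\ell}$. So the density is at most $C_\varepsilon t^{2c\varepsilon}$. By uniform continuity, $F_\ell\ge(a+2\varepsilon)\ell$ on $\{p>a+3\varepsilon\}$ for large $t$. This set therefore has $G_{t,\ell}$-mass at most $C_\varepsilon t^{-\varepsilon}$. This proves the first two claims. Differentiation gives (4), with the boundary term in $\partial_\ell\mu$ bounded by $t^{o(1)}\mu$. ∎

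On $\mathcal S$, the last expression in (4) is asymptotic to the intensity of interior gaps of length $\ell$ at time $t$, which equals
$$t(t-1)\int p(x)p(x+\ell)\{1-F_\ell(x)\}^{t-2}dx.$$
On regular paths, (4) also gives
$$W_k':=\log(A_k/B_{k+1})\sim W_k,\qquad\log(A_k/B_k)\sim s(\ell_k)-s(\ell_{k-1}).\tag{5}$$

### B.2 Proof of Lemma 1

Let $G_0,\ldots,G_K$ be the successive longest gaps in the block, so that $G_i$ is split at $t_{i+1}$ for $i<K$. Each is longer than $b$. It therefore lies in one of at most $H$ gaps present at time $u$, which we call its *root*. A root has length at most $d$. Hence every subinterval of it longer than $b$ contains its *core*, the central interval of length $g$.

Fix the assignment of roots. Let $\mathcal E$ be the set of $e<K$ such that no later $G_i$ has the same root as $G_e$. The observations must meet three kinds of requirement.

1. For $e\in\mathcal E$, the observation at $t_{e+1}$ falls in the longest gap. This has conditional probability at most $d$.

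2. For $i<K$ outside $\mathcal E$, let $G_{i'}\subset G_i$ be the next longest gap with the same root. The observation creating $G_{i'}$ splits the gap containing the core, and leaves a piece with length in a prescribed bin. This has conditional probability at most $2\eta$. It happens either at $t_{i+1}$ or at a later non-record time. In the second case, the observation at $t_{i+1}$ falls in the root but outside the core, which has probability at most $d-g=2(d-b)$.

3. At all other times, the observation avoids the core of $G_K$. Before $t_{e+1}$ it also avoids the core of $G_e$, for each $e\in\mathcal E$.

The creation times in item 2 are distinct because $2b>d$. Items 1 and 2 involve at most $2K$ times, and the cores in item 3 are disjoint. Multiplying conditional probabilities and summing over creation times gives the bound
$$\big[2\eta\{1+2(d-b)(v-u)\}\big]^{K-|\mathcal E|}\,e^{-g(v-u-2K)}\prod_{e\in\mathcal E}d\,\exp\{-g(t_{e+1}-u-2K)\}.$$

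Given $\mathcal E$, there are at most $H^{|\mathcal E|+1}$ choices of roots for the indices in $\mathcal E\cup\{K\}$. Each other index $i$ has at most $1+\#\{e\in\mathcal E:e>i\}\le2^{\#\{e\in\mathcal E:e>i\}}$ choices. Thus there are at most $H\prod_{e\in\mathcal E}(H2^e)$ assignments. Summing over $\mathcal E$ gives at most (1). ∎

### B.3 Proof of Lemma 2

The probability $\pi_{t+1}$ lies between $aD_t$ and the maximum spacing of $F(U_1),\ldots,F(U_t)$. So (a) and (b) give $\pi_t\sim\log t/t$. Fact (a) also gives (R1), because an almost surely null sequence is eventually bounded by some deterministic null sequence.

**(R2).** For $t\ge T_j$, the process
$$\exp\Big\{\tfrac14(N_t-j)-(e^{1/4}-1)\sum_{T_j<i\le t}\pi_i\Big\}$$
is a supermartingale starting at one. It ever exceeds $j^2$ with probability at most $j^{-2}$. Now use Borel–Cantelli and $4(e^{1/4}-1)<6/5$.

**(R3).** It suffices to show that the series converges. Terms with $B_{k+1}>1$ are summable. The probability that $U_t$ splits a boundary gap of length $\ell$ with $(t,\ell)\in\mathcal S$ is $O(t^{-1-a}\log t)$, so this happens finitely often.

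For an interior gap split at time $t$, assign the weight $(\log t)^{-9/4}\mu(t,\ell)^{-1/2}$ if $(t,\ell)\in\mathcal S$ and $\mu(t,\ell)\le1$. By (4), the expected total weight is at most
$$C\sum_t(\log t)^{-9/4}\,\frac{\log t}t\int_0^1\mu^{-1/2}d\mu<\infty .$$
Since $k^{9/8}\asymp(\log T_k)^{9/4}$, the series converges.

**(R4).** Suppose that $U_i$ creates $J_k$ and is an endpoint of $J_j$, with $j<k$. Since $J_j$ is longer, it lies on the other side of $U_i$. Let $t\le t'$ be the largest terms of the sequence $\lceil(5/4)^l\rceil$ strictly below $T_j$ and $T_k$, respectively.

If $j$ is large, then $i\le2t$. On one side of $U_i$, an interval of length $\frac34c\log t/t$ is empty at time $t$. On the other side, an interval of length $\frac34c\log t'/t'$ is empty at time $t'$. The probability of such a configuration is at most $Ct\cdot t^{-3/4}(t')^{-3/4}$. This is summable over pairs $t\le t'$ in the sequence. Hence only finitely many $j$ occur. Each accounts for finitely many $k$, since an observation creates only two gaps. ∎

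### B.4 Proof of Lemma 3

Call an observation *special* if it is an endpoint of, or splits, one of $J_1,\ldots,J_N$. There are at most $3N$ of them. We first fix their indices, roles and positions, and bound the probability that the remaining observations are compatible with the path. We then sum and integrate over what was fixed.

**Step 1: the record gaps stay empty.** For $k>k_0$, the *parent* of $k$ is the largest $j<k$ with $J_k\subset J_j$. Put $\tau_k=T_k-T_j$. A nonspecial $U_t$ must avoid
$$O_t=\bigcup\{J_k:\ k_0<k\le N,\ T_k-\tau_k<t<T_k\}.$$
Record gaps are nested or disjoint, so this union is disjoint. We have $\sum_k\ell_k\min(T_k,3N)=o(N)$, as is seen by splitting the sum at $k=\sqrt N$. The avoidance probability is therefore at most
$$e^{o(N)}\prod_{k>k_0}e^{-\tau_kF(J_k)}.\tag{6}$$

**Step 2: there are no other long gaps.** Condition on this avoidance. The nonspecial observations remain independent, with densities $p/\{1-F(O_t)\}$ outside $O_t$. We claim that, for large $N$, the conditional probability of the path is at most
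$$\exp\Big\{-(1-\delta)\sum_{\delta N<k\le N}Y_k\Big\}.\tag{7}$$

Write $n=T_N$. Then $N\le\log^2n$, and $T_{k-1}\ge n^\delta$ for $k>\delta N$. Condition also on the first $t_0=\lceil n^{\delta/4}\rceil$ observations. Divide $[0,1]$ into $\lceil n^{\delta/2}\rceil$ equal cells. Discard each cell that contains a fixed observation or meets a $J_k$ with $T_k>t_0$. The discarded length is at most $n^{-\delta/5}$. For $t>t_0$, the set $O_t$ misses the retained cells and has mass at most $CN\log t/t$.

For $\delta N<k\le N$, a *$k$-witness* is a gap at time $t=T_{k-1}$ whose closure lies inside a retained cell and whose length is in $(\ell_k,\ell_{k-1})$. The path permits no witnesses. Their intensity at position $x$ and length $\ell$ is
$$\{1+o(1)\}\,t^2p(x)p(x+\ell)e^{-tF_\ell(x)},$$
because the conditioning changes the exponent by $O\{\ell(t_0+N\log^2n)\}=o(1)$. The excluded positions $x$ have length $O(n^{-\delta/5})$, and thus $G_{t,\ell}$-mass $o(1)$ by Lemma 7. By (4), the expected number of $k$-witnesses is $\{1+o(1)\}Y_k$, uniformly in $k$.

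We next show that witnesses rarely share a cell. Condition on a particular $k$-witness $J$, including its endpoint indices. The other observations are still independent. Any other $k'$-witness $J'$ with $k'\ge k$ is a gap at time $t'=T_{k'-1}\ge t$. It contains an interval of length $\ell_{k'}-1/t'$ starting at a multiple of $1/t'$. Such an interval has mass at least $\{1-o(1)\}\log t'/t'$. Fix $\varepsilon>0$ and consider three cases.

- *$J'$ is disjoint from $J$.* The cell contains at most $2t'n^{-\delta/2}$ such intervals. Each is empty with probability at most $(t')^{-1+o(1)}$. The union bound is $n^{-\delta/2+o(1)}$.
- *$J'\subset J$ and $t'\ge(1+\varepsilon)t$.* There are at most $n^{o(1)}t'/t$ such intervals in $J$, and one must stay empty during $(t,t']$. Since $\log t'/t'$ is decreasing, the union bound is at most $n^{o(1)}(t')^{t/t'}/t\le n^{o(1)}t^{-\varepsilon/(1+\varepsilon)}$.
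- *$J'\subset J$ and $t'<(1+\varepsilon)t$.* Then $(1-2\varepsilon)|J|\le|J'|<|J|$. The first observation to enter $J$ must land within $2\varepsilon|J|$ of an end. This single event covers all such $k'$ and has probability at most $C\varepsilon$.

Sum the first two bounds over $k'$, and then let $\varepsilon\downarrow0$. The conditional probability of another witness with $k'\ge k$ in the same cell is $o(1)$.

In each cell, at most one witness has no other witness of equal or larger index. So the probability that a cell contains a witness is at least $1-o(1)$ times its expected number of witnesses.

Let $V_i$ be the event that, for every $\delta N<k\le N$, each subinterval of the $i$th retained cell longer than $\ell_k$ is hit by time $T_{k-1}$. The path implies $V_i$, and $V_i$ excludes witnesses in that cell. Lemma 6 now gives (7).

**Step 3: integration over the special observations.** The endpoints of $J_1,\ldots,J_{k_0}$ have indices at most $m$. For each of the finitely many choices of these indices and of the record times up to $m$, the endpoint positions determine $\omega$. Let $\rho_m$ be the sum of the resulting image laws. It is finite.

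For $k>k_0$, call the later endpoint of $J_k$ its *creator* and the other endpoint its *anchor*. By (R4), the creators are distinct and none is an endpoint of an earlier record gap. Replacing their positions by the lengths $\ell_k$ is a triangular change of variables with unit absolute Jacobian. Call the anchor of $J_k$ *old* if it is an endpoint of, or splits, an earlier record gap. Otherwise call it *new*.

Integrate in the order $k=N,N-1,\ldots,k_0+1$. At step $k$, integrate over the observation splitting $J_k$, which gives $F(J_k)$, and then over the anchor if it is new. The observation splitting $J_j$ is unavailable for integration if it is the creator of a later $J_k$. In that case we insert the factor $F(J_j)/(a\ell_j)\ge1$ and charge $1/(a\ell_j)$ to step $k$. Any remaining splitting observations of $J_1,\ldots,J_{k_0}$ contribute at most one.

Include the $k$th factor of (6) and sum over endpoint indices. With $j$ the parent and $\tau=\tau_k$, step $k$ contributes at most the following.

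| Case | Bound |
|---|---|
| The creator is $U_{T_j}$ | $Ce^{-a\tau\ell_k}$ |
| Later creator, old anchor | $C(k-j)\tau\ell_ke^{-a\tau\ell_k}$ |
| New anchor, $T_j>\sqrt{T_k}$ | $C\tau^2\ell_j\ell_ke^{-a\tau\ell_k}$ |
| New anchor, $T_j\le\sqrt{T_k}$ (all such $j$ together) | $T_k^2\int p(x)p(x+\ell_k)F_{\ell_k}(x)e^{-(T_k-\sqrt{T_k})F_{\ell_k}(x)}dx$ |

In the second row, the anchor is an endpoint of one of $J_j,\ldots,J_{k-1}$ or splits one of them, so there are at most $3(k-j)$ choices. In the third row, both indices lie in $(T_j,T_k)$ and the anchor lies in $J_j$. All four bounds are uniform in the earlier positions, so they multiply.

**Step 4: the last row dominates.** By Lemma 7, the last row equals $\{1+o(1)\}aB_{k+1}\log T_k$. We show that the other rows, summed over $j$, are $O(\log^2k)$.

If $T_j\le T_k/2$, the first two rows are at most $T_k^{-1/2+o(1)}$. The third is at most
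$$T_k^{T_j/T_k+o(1)}/T_j\le T_k^{o(1)}T_j^{-1/2}\le T_k^{-1/4+o(1)}.$$
There are only $k=T_k^{o(1)}$ such terms.

If $T_j>T_k/2$ and $k$ is large, then $\ell_j\le3\ell_k$. By (R2),
$$a\tau\ell_k\ge\tfrac25\{s(T_k)-s(T_j)\}\ge\tfrac13(k-j)-3\log k.$$
The three rows together are thus at most $C(k-j)\min\{1,k^2e^{-(k-j)/6}\}$. The sum over $j$ is $O(\log^2k)$.

Step $k$ therefore contributes at most
$$\{1+o(1)\}\,aB_{k+1}\log T_k\,\Big(1+\frac{C\log^2k}{\sqrt k\,B_{k+1}}\Big).$$
By $\log(1+x)\le\sqrt x$ and (R3), the product of the last factors is at most $\exp(CN^{7/8}\log N)$. By (5), $\prod B_{k+1}=e^{-N+o(N)}\prod A_k$. Combining this with (6) and (7) proves the lemma. ∎

### B.5 Proof of Lemma 4

Work under $\mathrm P_0$, given $\mathcal F_m$. Tag the longest gap. Whenever the tagged gap is split, pass the tag to its longer piece. This is the greedy fragment of fragmentation theory; see Dyszewski et al. (2024).

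For large $m$, regular paths satisfy $\ell_{k+1}>\ell_k/2$. The splitting times and lengths of the tagged gap then have density
$$2^{N-k_0}\ell_N\prod_{m<t<T_N,\ I_t=0}(1-D_{t-1})=2^Ne^{-cN+o(N)}$$
at $(\mathbf T,\boldsymbol\ell)$. Given the tagged gaps and their splitting times, the other observations are independent and uniform outside the current tagged gap.

It suffices to bound below, uniformly in $N$ and the path, the probability that the tagged gap is always the longest. For this we need only check that all untagged gaps are shorter than $\ell_{k+1}$ at each time $t=T_k$ with $k_0\le k<N$.

Divide $[0,1]$ into $w_m$ equal cells. Require $U_{m+i}$ to fall in cell $i$ whenever that cell is disjoint from $J_{k_0}$. This has probability at least $w_m^{-w_m}$, and we condition on it.

A piece cut from the tagged gap at a time $T_j\in(\theta t,t]$ has length $\ell_j-\ell_{j+1}$. By (R1), this is less than $\ell_{k+1}$ when $m$ is large. It remains to consider gaps outside these pieces.

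If $t<m/\theta$, these gaps lie outside $J_{k_0}$. Their length is at most $2/w_m<\log t/t\le\ell_{k+1}$.

If $t\ge m/\theta$, these gaps lay outside the tagged gap throughout $(\theta t,t]$. That period contains $\{1-\theta-o(1)\}t$ unconstrained observations, where $o(1)$ now refers to $m\to\infty$. Take a union bound over intervals of length $\ell_{k+1}-1/t$ starting at multiples of $1/t$. The failure probability is at most $t^{1-(1-\theta)c+o(1)}$. Since $(1-\theta)c>1$ and $T_k\ge e^{\sqrt k}$, its sum over $k\ge k_0$ is below $1/2$ for large $m$.

The required probability is therefore at least $w_m^{-w_m}/2$. ∎

### B.6 Proof of Lemma 5

**Step 1: comparison with independent exponentials.** Work on $\Omega_m$, and write $\Sigma_x=\sum_{k_0<k\le x}Y_k$. For fixed $(\omega,\mathbf T)$, the map $\boldsymbol\ell\mapsto\mathbf Y$ is one-to-one and triangular, with $|\partial Y_k/\partial\ell_k|\sim aT_kA_k$. Also, summing over regular times,
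$$\sum_{\mathbf T}\prod_{k>k_0}\frac{\log T_k}{T_k}\le C\,\frac{\{N+o(N)\}^{N-k_0}}{(N-k_0)!}=e^{N+o(N)}.$$
Let $\mathbf X$ have independent standard exponential coordinates. Lemma 3 gives, for every $\Phi\ge0$,
$$\mathrm E\big\{\Phi(\mathbf T,\mathbf Y)e^{-\delta\Sigma_N-\Sigma_{\delta N}};\Omega_m\big\}\le e^{o(N)}\sup_{\mathbf t}\mathrm E\,\Phi(\mathbf t,\mathbf X).\tag{8}$$

Take $\Phi=e^{\Sigma_N/2}$ and $\delta=1/8$. Markov's inequality and Borel–Cantelli give $\frac38\Sigma_N\le\Sigma_{N/8}+N$ eventually. Iteration yields $\limsup\Sigma_N/N\le4$.

Now suppose that events $\mathcal C_N$ have probability at most $e^{-\varepsilon N}$ for $(\mathbf t,\mathbf X)$, uniformly in $\mathbf t$. By (8),
$$\mathrm P(\mathcal C_N,\ \Sigma_N\le5N,\ \Sigma_{\delta N}\le5\delta N,\ \Omega_m)\le e^{(10\delta-\varepsilon)N+o(N)}.$$
Choosing $\delta<\varepsilon/10$ shows that $\mathcal C_N$ occurs only finitely often for $(\mathbf T,\mathbf Y)$. Chernoff's bound for exponential sums now gives $\Sigma_N/N\to1$.

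**Step 2: the joint empirical law.** Given $\mathcal F_{T_{k-1}}$, the wait $T_k-T_{k-1}$ is geometric with parameter asymptotic to $\log T_{k-1}/T_{k-1}$. So the conditional law of $W_k$ tends to the standard exponential law. By (c) and induction on the window length, the empirical laws of finite windows of $(W_k)$ converge to products of this law.

Apply Step 1 and the bounded-differences inequality to averages of a bounded continuous function of a window of $(Y_k,W_k)$. It follows that these windows have the same limiting empirical law as two independent i.i.d. standard exponential sequences.

For large $k$ and $w\le1$, we also have $\mathrm P(W_k\le w\mid\mathcal F_{T_{k-1}})\le2w$. So the conditional mean of $W_k^{-1/2}$ is bounded, and (c) gives $\sum_{k\le N}W_k^{-1/4}=O(N)$. Telescoping gives $\sum_{k\le N}(A_k-B_{k+1})=O(N)$. Since
$$A_k\le(A_k-B_{k+1})(1+1/W_k'),$$
the Cauchy–Schwarz inequality and (5) give $\sum_{k\le N}A_k^{1/8}=O(N)$. Hence the empirical laws of windows of $(Y_k,W_k,A_k)$ are tight, and $\log^+A_k$ is uniformly integrable under them.

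By (5), every subsequential limit is the law of a stationary sequence, marked with stars, that satisfies
$$A_k^*=B_k^*+Y_k^*,\qquad B_{k+1}^*=e^{-W_k^*}A_k^* .$$
Iterating the recursion determines $A_k^*$ uniquely from the exponential variables. By the classical beta–gamma identity, $A_k^*$ is Gamma$(2,1)$. The variable $B_k^*$ is standard exponential, and $Y_k^*$ is independent of $(B_i^*)_{i\le k}$. Thus $\mathrm E\log A_k^*=1-\gamma$ and $\mathrm E\log B_k^*=-\gamma$. This proves the second claim.

**Step 3: the forecast.** Let $Z=\log(A_r^*/B_r^*)$ and $\bar B=r^{-1}\sum_{i=1}^rB_i^*$. We have $x_k-x_{k-1}=z_k-W_k$ and $h_k\to0$. By (5), the empirical law of $(z_k,\widehat B_k,h_k)$ converges to that of $(Z,B_r^*/\bar B,0)$.

The quantity $z_k+\log\bar f_k$ is a continuous function of this triple and is at least $-\log r-h_k$. By telescoping, $N^{-1}\sum_{k\le N}z_k\to1=\mathrm EZ$. The portmanteau theorem therefore gives
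$$\liminf_N\frac1N\sum_{k\le N}\log\bar f_k\ge\log(1-1/r)+(1-\gamma)-\mathrm E\log\bar B-\mathrm E(1/\bar B).$$

Jensen's inequality gives $\mathrm E\log\bar B\le0$, and the ergodic theorem gives $\bar B\to1$ as $r\to\infty$. Finally, $B_{i+1}^*\ge Q_i:=e^{-W_i^*}Y_i^*$, and the $Q_i$ are i.i.d. For $r\ge4$, the arithmetic–geometric mean inequality gives
$$\mathrm E\bar B^{-2}\le(\mathrm EQ_1^{-2/r})^r\le(\mathrm EQ_1^{-1/2})^4<\infty .$$
Hence $\mathrm E(1/\bar B)\to1$, and the third claim follows. ∎

## Appendix C. Discussion and future work

The results are asymptotic for a fixed density. They are not uniform as $c\downarrow1$, where fresh long gaps become cheap under the null. The constants in $\Lambda^{\rm path}$ were chosen for the proof, and we make no claim about its power at moderate sample sizes. The average of $\Lambda^{\rm path}$ and $\Lambda^{\rm HC}$ attains (2) and never falls below half of $\Lambda^{\rm HC}$.

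Densities with zeros are not covered. There the maximum spacing can fall by a fixed fraction at a record, so the single-gap comparison needs to be changed. The corresponding problems for the several largest spacings and for multivariate samples also remain open here.
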